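\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}[1]{\|#1\|_{\square}}

\title{The Complexity of Density Estimation via Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $N$ points in $[0,1)^d$, we look for the smallest piecewise constant function on a binary partition that matches the empirical mass of every axis-parallel box to within $\eps$. We prove that in every fixed dimension $d\ge2$ the complexity of this problem depends on the sign of the heights. If negative heights are allowed, a polynomial-time algorithm attains error $(1+\delta)\eps$ with $O(\delta^{-1}\log^{3d}N)$ times the optimal number of cells, on every data set. If the function must be a density, it is NP-hard to come within a factor $N^{\kappa}$ of the optimal number of cells, even when the error may also grow by a factor $N^{\kappa}$. For i.i.d.\ samples we give a density estimator that attains the Monte Carlo error $\theta/\sqrt N$, satisfies an oracle inequality for its number of cells, and converges in total variation.
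\end{abstract}

\section{Introduction}
A histogram summarizes a data set well if it has few cells and can replace the data in later computations. Yang, Su and Wong \cite{YSW} gave the second demand a precise form. The estimate should integrate every function of bounded Hardy--Krause variation as the sample does, up to the Monte Carlo error $\theta/\sqrt N$. This amounts to giving every box nearly its empirical mass. Their estimator, developed further in \cite{LYW,LQSX}, refines a binary partition until the points in each cell have small discrepancy. It comes with no comparison between its size and the best possible size, and its convergence in total variation was left open.

In this paper we study the optimization problem behind that estimator: \emph{among all functions on binary partitions that meet the error bound, find one with the fewest cells}. The difficulty is that the error is not a sum of costs of individual cells. The errors of the cells along the boundary of a box may add up or cancel. Uniformity inside each cell therefore does not give the bound (Remark \ref{rem:local}), and dynamic programming does not apply directly. To our knowledge, neither an approximation guarantee nor an inapproximability result was known for this problem when $d\ge2$.

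Our contributions are the following.
\begin{itemize}
\item With \emph{real} heights, the problem can be solved on every data set, up to a factor $1+\delta$ in the error and a polylogarithmic factor in the size (Theorem \ref{thm:signed}).
\item With \emph{nonnegative} heights, it is NP-hard even with polynomial slack in both the size and the error, for every $d\ge 2$ (Theorem \ref{thm:hard}).
\item For \emph{random} data, a modified local test, in which each cell may first set a few points aside, gives a small density with the Monte Carlo bound. It is consistent in total variation for every continuous density (Theorem \ref{thm:iid}).
\end{itemize}

\section{Summaries of Bounded Discrepancy}
Let $\Omega=[0,1)^d$ with $d$ fixed, and let $P_N$ be the empirical measure of $x_1,\dots,x_N\in\Omega$. Constants $C$, and constants in $O(\cdot)$, depend only on $d$, and on $\theta$ where it appears. A \emph{box} is a product of intervals of any type. A \emph{binary partition} arises from $\Omega$ by repeatedly cutting one cell in two along a coordinate; cells are products of intervals $[a,b)$. We identify a function $q$ with the signed measure $q(B)=\int_Bq$, and put $\bx{\nu}=\sup_B|\nu(B)|$, the supremum being over boxes.

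\begin{defn}
A \emph{summary} is a real function $q$ with $\int q=1$ that is constant on the cells of a binary partition. Its size $|q|$ is the number of cells, and its \emph{discrepancy} is $D(q)=\bx{q-P_N}$. It is a \emph{density summary} if $q\ge0$.
\end{defn}

For smooth $f$, integration by parts gives the Koksma--Hlawka inequality
\begin{equation}\label{eq:KH}
\Big|\int fq-\frac1N\sum_{i=1}^Nf(x_i)\Big|\le D(q)\,V_{HK}(f),
\end{equation}
and for $q\ge 0$ this holds for all $f$ of bounded variation \cite{AD}. Indicators of boxes show that $D(q)$ is the best constant, up to a factor depending on $d$. So the bound sought in \cite{YSW} is $D(q)\le\theta/\sqrt N$.

Both of our algorithms work on the grid spanned by the data. In each coordinate, the \emph{breakpoints} are $0$, $1$ and the coordinates of the data. They define at most $N+1$ \emph{elementary intervals} $[a,b)$, whose products are the \emph{elementary cells}. A \emph{grid function} is constant on elementary cells. A \emph{grid partition} is a binary partition with all cuts at breakpoints, and its possible cells are the \emph{grid boxes}. We write $\bar q$ for the grid function obtained by averaging $q$ over elementary cells.

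Arrange the elementary intervals of each coordinate as the leaves of a balanced binary tree with at most $L=\lceil\log_2(N+1)\rceil+1$ levels. Call its nodes, and products of nodes, \emph{canonical}. For a node $I$ with children $I^0,I^1$ put
\[
\varphi_I=\frac{|I^1|\one_{I^0}-|I^0|\one_{I^1}}{|I|},\qquad
\psi_I=\frac{\one_{I^0}}{|I^0|}-\frac{\one_{I^1}}{|I^1|},
\]
and add the pair $\varphi_*=\psi_*=1$. Their tensor products $\varphi_R,\psi_R$ are two normalizations of the unbalanced Haar basis \cite{GS} of the grid functions, and $\bar q=\sum_R\langle q,\varphi_R\rangle\psi_R$.

Algorithm \ref{alg:signed} first locates all small accurate summaries in the $L_1$ norm, which is a sum over cells. It then repairs the discrepancy with a few narrow spikes. The procedure \textsc{Round} is that of Lemma \ref{lem:round}.

\begin{algorithm}[ht]
\caption{Signed summary, with parameters $\eps>0$ and $\delta\in(0,1]$}\label{alg:signed}
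\begin{algorithmic}[1]
\State Let $\tilde p=\sum\langle P_N,\varphi_R\rangle\psi_R$, summed over all $R$ with $|\langle P_N,\varphi_R\rangle|>\eps$.
\State Find a grid partition $\B$ and a function $q_0$, constant on its cells, that minimize $\eps|\B|+\|\tilde p-q_0\|_1$.
\State Find a grid function $\nu$ that minimizes $\|\nu\|_1$ subject to $\int(q_0+\nu)=1$ and $D(q_0+\nu)\le\eps$.
\State \Return $\hat q=q_0+\textsc{Round}(\nu_+,\delta\eps/2)-\textsc{Round}(\nu_-,\delta\eps/2)$.
\end{algorithmic}
\end{algorithm}

To obtain a density we may use only positive spikes, so the main part must stay below the data. This leads to the following local quantity.

\begin{defn}
The \emph{uniform content} $u(Q)$ of a grid box $Q$ is the largest total $\sum w_i$ of weights $w_i\in[0,1]$ on the data points in $Q$ such that
\begin{equation}\label{eq:content}
\Big|\sum_{x_i\in B}w_i-\frac{|B|}{|Q|}\sum_{x_i\in Q}w_i\Big|\le\frac\eps2\sum_{x_i\in Q}w_i\qquad\text{for all boxes }B\subset Q .
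\end{equation}
\end{defn}

\begin{algorithm}[ht]
\caption{Density via trimmed discrepancy, with $\eps=\theta/\sqrt N$}\label{alg:trim}
\begin{algorithmic}[1]
\State Find a grid partition $\B$ that minimizes $\Phi=|\B|/\sqrt N+1-\sum_{Q\in\B}u(Q)/N$. Let $w_1,\dots,w_N$ be optimal weights for its cells.
\State Let $q_0=\sum_{Q\in\B}u(Q)\one_Q/(N|Q|)$.
\State Form $\nu$ by spreading mass $(1-w_i)/N$ over the elementary cell of each $x_i$.
\State \Return $\hat p=q_0+\textsc{Round}(\nu,\eps/4)$.
\end{algorithmic}
\end{algorithm}

\begin{rem}\label{rem:local}
We do not use Theorem 3 of \cite{YSW}, which derives the Monte Carlo bound from a test in each cell. Its proof adds Hardy--Krause variations over cells, but this variation is not additive when $d\ge2$: the function $x\mapsto x_1$ has variation $1$ on $\Omega$ and on every slab $\{s\le x_2<t\}$. With the threshold $\theta\sqrt N/n_i$ used in practice, every slab with at most $\theta\sqrt N$ points passes the test, and a histogram on such slabs has a uniform first marginal whatever the data. The bound proved in \cite{LQSX} has an extra factor equal to the number of cells.
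\end{rem}

\section{Theoretical Results}
We begin with three lemmas. The first is elementary. The second is the rounding argument of Beck and Fiala \cite{BF}, applied to boxes as in \cite{Beck}. The third is a weighted form of the Haar thinning theorem of Dwivedi, Feldheim, Gurel-Gurevich and Ramdas \cite{DFGR}. All proofs are in Appendix \ref{app}.

For a cell $Q=\prod_j[a_j,b_j)$ put $Q^\circ=\prod_j[a_j^+,b_j^-)$, where $t^+$ is the smallest breakpoint $\ge t$ and $t^-$ is the largest breakpoint $\le t$.

\begin{lem}\label{lem:grid}
(a) If $g$ is a grid function and $\lambda$ is a signed measure on the data points, then $\bx{g-\lambda}$ is attained by a box whose endpoints, open or closed, are breakpoints.

(b) For every binary partition with $K$ cells $Q$, there is a grid partition with at most $(d+1)K$ cells in which each nonempty $Q^\circ$ is a cell.
\end{lem}

\begin{lem}\label{lem:round}
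Given a grid function $\nu\ge0$ and $\eta>0$, one can compute in polynomial time a grid function $\nu'=\textsc{Round}(\nu,\eta)\ge0$ with $\int\nu'=\int\nu$ and $\bx{\nu'-\nu}\le\eta$ that is nonzero on at most $1+2^{d+1}L^{2d}\|\nu\|_1/\eta$ elementary cells.
\end{lem}

\begin{lem}\label{lem:thin}
There is $\Lambda=CL^{2d+1}\ge d$ with the following property. Let $y_1,\dots,y_n$ be i.i.d.\ uniform in a box $Q$, with $n\le N$, and let $0<\gamma\le1/2$. With probability at least $1-N^{-4}$ there are weights $w_i\in[0,1]$ such that
\[
\Big|\sum_{y_i\in B}w_i-(1-\gamma)n\frac{|B|}{|Q|}\Big|\le\frac\Lambda\gamma\qquad\text{for all boxes }B\subset Q.
\]
\end{lem}

The next two theorems are our main result.

\begin{thm}\label{thm:signed}
Let the data be arbitrary, and suppose that a summary $q^*$ with $K$ cells has $D(q^*)\le\eps$. Then Algorithm \ref{alg:signed}, which is given neither $K$ nor $q^*$, returns in polynomial time a summary $\hat q$ with
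\[
D(\hat q)\le(1+\delta)\eps,\qquad |\hat q|\le C\delta^{-1}L^{3d}K,\qquad \|\hat q-q^*\|_1\le CL^dK\eps .
\]
\end{thm}

\begin{thm}\label{thm:hard}
For every $d\ge2$ there is $\kappa>0$ such that, given $N$ rational points in $\Omega$ and an integer $K$, it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(a)] Some density summary $q$ with at most $K$ cells has $D(q)\le N^{-1/2}$.
\item[(b)] Every $q\ge0$ that is constant on the cells of a partition of $\Omega$ into at most $N^\kappa K$ boxes has $D(q)>N^{\kappa-1/2}$.
\end{enumerate}
\end{thm}

\begin{rem}
Case (b) covers all partitions into boxes, binary or not. In the plane Theorem \ref{thm:signed} also competes with all such partitions, since a partition into $K$ rectangles has a binary refinement with $O(K)$ cells \cite{PY}.
\end{rem}

\begin{rem}
If $q^*$ is a density, then by Theorem \ref{thm:signed} the negative part of $\hat q$ has mass at most $CL^dK\eps$. Theorem \ref{thm:hard} shows that, unless $\mathrm P=\mathrm{NP}$, this small negative part cannot be removed efficiently without a polynomial loss.
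\end{rem}

For random data one can still compete with every piecewise constant function that lies below the true density.

\begin{thm}\label{thm:iid}
Let $\theta\in(0,1]$ and $N\ge(8d/\theta)^2$. If no two data points share a coordinate, Algorithm \ref{alg:trim} returns in polynomial time a density summary $\hat p$ with
\[
D(\hat p)\le\theta/\sqrt N .
\]
Suppose further that the data are i.i.d.\ with density $p$. Fix a function $g$ with $0\le g\le p$ that is constant on the $\ell$ cells of a binary partition, and put $\sigma=1-\int g$. With probability at least $1-N^{-2}$,
\[
|\hat p|\le CL^{2d}\big(\sigma\sqrt N+L^{2d+1}\ell\big),\qquad
\|\hat p-p\|_1\le C\Big(\sigma+\frac{L^{2d+1}\ell}{\sqrt N}\Big).
\]
\end{thm}

\begin{cor}\label{cor}
Let the data be i.i.d.\ with density $p$.
\begin{enumerate}
\item[(a)] If $p$ is continuous almost everywhere, then $\|\hat p-p\|_1\to0$ almost surely.
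\item[(b)] If $p$ is H\"older continuous with exponent $\alpha\in(0,1]$, then with probability at least $1-N^{-2}$,
\[
|\hat p|\le C_pL^{4d+1}N^{\frac d{2(d+\alpha)}},\qquad\|\hat p-p\|_1\le C_pL^{2d+1}N^{-\frac\alpha{2(d+\alpha)}}.
\]
\item[(c)] Let $p$ be $C^1$ near a point where none of its partial derivatives vanishes. For each $\eta>0$ there is $c>0$ such that, with probability at least $1-\eta$, every summary with $D(q)\le\theta/\sqrt N$ has at least $cN^{d/(2d+2)}$ cells.
\end{enumerate}
\end{cor}

\section{Computational Aspects}\label{sec:comp}
There are $O(N^{2d})$ grid boxes. Both searches over grid partitions minimize a sum of costs of cells. The optimal cost of a box is therefore the smaller of its cost as a single cell and the best sum of the optimal costs of two parts. This is the usual dynamic program for trees \cite{Donoho,MPS}. In Algorithm \ref{alg:signed} the best height of a cell is a weighted median of $\tilde p$.

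By Lemma \ref{lem:grid}(a), line 3 of Algorithm \ref{alg:signed} and the definition of $u(Q)$ are linear programs of size $N^{O(d)}$. A spike is inserted in a binary partition with at most $2d$ cuts, because an elementary cell lies inside one cell of any grid partition. The total time is polynomial in $N^d$ and the bit length of the input. An exponent that grows with $d$ is to be expected, since computing the star discrepancy is already W[1]-hard in the dimension \cite{GKWW}.

If the size $K$ is prescribed instead of the error, run Algorithm \ref{alg:signed} for $\eps=(1+\delta)^i/N$, $i\ge0$. Keep the first output with at most $C\delta^{-1}L^{3d}K$ cells. The best error with $K$ cells lies in $[1/N,1]$, so this output is within a factor $(1+\delta)^2$ of it.

\section{Examples and Comparisons}
\textbf{1)} If $p$ is itself constant on $\ell$ cells of a binary partition, take $g=p$ in Theorem \ref{thm:iid}. Then $\hat p$ has $O(\ell L^{4d+1})$ cells. If $p$ is a Lipschitz density as in Corollary \ref{cor}(c), such as a truncated Gaussian, Monte Carlo accuracy requires $N^{d/(2d+2)}$ cells up to logarithms, and Algorithm \ref{alg:trim} attains this. The exponent is below $1/2$ in every dimension.

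\textbf{2)} Earlier multivariate summaries with a guaranteed error on all boxes have a size determined by $\eps$ and $d$. Examples are point sets of size $\eps^{-1}$ times a power of $\log(1/\eps)$ \cite{ABN} and the histograms of \cite{SDGG}. Theorem \ref{thm:signed} instead competes with the best summary of the given data, which can be much smaller.

\textbf{3)} Histograms that compete with the best one of a given size were known for errors defined cell by cell \cite{MPS}, for the $L_1$ and $L_2$ losses \cite{DLS}, and for range queries in one dimension \cite{GKMS}. The essential histogram \cite{LMSW} minimizes the number of bins in a confidence set on the line. The multivariate construction in \cite{WZ} uses a $k$-d tree with median splits. None of these minimizes the size under a bound on the error of all boxes when $d\ge2$.

\textbf{4)} Line 1 of Algorithm \ref{alg:signed} is the hard thresholding of \cite{DJ}. The use of Hadamard matrices to amplify a gap in discrepancy comes from \cite{CNN}. That a random sample is close to a low-discrepancy set was shown in \cite{DFGR} for the uniform law and in \cite{SV} for any known law. In Algorithm \ref{alg:trim} the law is unknown, and this fact serves as a test for cells.

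\section{Conclusion and Future Work}
The smallest summary of given discrepancy can be approximated efficiently when its heights are real. When they are nonnegative it cannot, unless $\mathrm P=\mathrm{NP}$, although random data still admit small accurate densities. Several questions remain. 1) Our algorithms are polynomial but slow, and we report no experiments. Is near-linear time possible? 2) Can the factor $L^{3d}$ be replaced by a constant? 3) The spikes have small total mass but large height, so modes should be read from $q_0$. Can they be avoided for smooth densities? 4) We have not addressed pointwise convergence, and the $L_1$ rate in Corollary \ref{cor}(b) is slower than the minimax rate.

\appendix
\section{Proofs}\label{app}
\subsection{Proof of Lemma \ref{lem:grid}}
(a) Suppose an endpoint of $B$ lies strictly between consecutive breakpoints. Moving it within that open interval leaves $\lambda(B)$ fixed and changes $g(B)$ affinely. So one of the two limiting positions, with the end taken open or closed as appropriate, does not decrease $|g(B)-\lambda(B)|$. If it meets the opposite endpoint the box becomes empty. Repeat for every endpoint.

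(b) Move each cut $t$ to $t^-$ and delete the empty cells. The cell $Q$ becomes $\prod_j[a_j^-,b_j^-)$, from which $Q^\circ$ is separated by at most $d$ cuts. \qed

\subsection{Proof of Lemma \ref{lem:round}}
Put $\tau=\eta/(2^{d+1}L^{2d})$ and $y_e=\nu(e)/\tau$ for each elementary cell $e$. Suppose $s\ge2$ of the $y_e$ are not integers. Each $e$ lies in at most $L^d$ canonical boxes, so fewer than $s/2$ canonical boxes contain more than $2L^d$ of these cells. Fixing the sums over those boxes, and the total sum, imposes fewer than $s/2+1\le s$ linear conditions. We can therefore move the $s$ variables, respecting the conditions, until one of them first reaches an integer.

Repeat until at most one variable is not an integer, and let $\nu'(e)=\tau y_e$. This gives the claims on the sign, the integral and the support. The sum over a canonical box changes only after at most $2L^d$ of its variables remain non-integral, so it changes by at most $2L^d$. A grid box is a disjoint union of at most $(2L)^d$ canonical boxes, so its mass changes by at most $\eta$. Lemma \ref{lem:grid}(a) with $\lambda=0$ extends this to all boxes. \qed

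\subsection{Proof of Lemma \ref{lem:thin}}
We use the strategy of \cite{DFGR}. Assume $Q=\Omega$. Let $\mathcal H$ consist of the ordinary tensor Haar functions, with values $0,\pm1$ and constant factors allowed, that are constant on dyadic cubes of side $2^{-L}$. There are $2^{Ld}=O(N^d)$ of them, and exactly $\lambda=(L+1)^d$ are nonzero at each point. Define recursively
\[
v_i=1-\frac\gamma\lambda\sum_{h\in\mathcal H}\operatorname{sgn}(S_h(i-1))\,h(y_i),\qquad S_h(i)=\sum_{s\le i}\Big(v_sh(y_s)-\int h\Big).
\]
Then $|v_i-1|\le\gamma$. The increment of $S_h$ has absolute value at most $2$ and conditional second moment at most $4\|h\|_2^2$. By orthogonality its conditional mean is $-(\gamma/\lambda)\operatorname{sgn}(S_h(i-1))\|h\|_2^2$.

Put $a=\gamma/(4\lambda)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the quantity $e^{a|S_h|}$ does not increase in conditional expectation when $|S_h|\ge2$. When $|S_h|<2$, its next value is at most $e^{4a}\le e$. Hence $\E e^{a|S_h(n)|}\le1+en$. By Markov's inequality and a union bound, $\max_h|S_h(n)|\le CL\lambda/\gamma$ with probability at least $1-N^{-4}$.

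The indicator of a dyadic box with sides at least $2^{-L}$ is a combination of $\mathcal H$ whose coefficients have absolute sum $1$. A box with endpoints in $2^{-L}\mathbb Z$ is a disjoint union of at most $(2L)^d$ such boxes. Every box lies between two boxes of the latter kind whose volumes differ by at most $2d/N$. As $v_i\ge0$, it follows that $|\sum_{y_i\in B}v_i-n|B||\le CL^{2d+1}/\gamma$ for all $B$. Take $w_i=(1-\gamma)v_i$. \qed

\subsection{Proof of Theorem \ref{thm:signed}}
\emph{Line 1.} Each $\varphi_R$ is a combination of indicators of boxes whose coefficients have absolute sum $1$. Therefore $|\langle P_N-q^*,\varphi_R\rangle|\le\eps$.

An interval is orthogonal to $\varphi_I$ unless one of its endpoints is interior to $I$, so it has at most $2L$ nonzero coefficients. Thus $q^*$ has at most $(2L)^dK$ nonzero coefficients. Where the coefficient of $q^*$ is zero, that of $P_N$ is at most $\eps$ in absolute value and is discarded. Elsewhere the coefficients of $\tilde p$ and $q^*$ differ by at most $2\eps$. Since $\|\psi_R\|_1\le2^d$,
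\begin{equation}\label{eq:thresh}
\|\tilde p-\bar q^*\|_1\le2^{d+1}(2L)^dK\eps .
\end{equation}

\emph{Line 2.} Let $q'$ equal $q^*$ on each $Q^\circ$, where $Q$ runs over the cells of $q^*$, and vanish elsewhere. The set $Q\setminus Q^\circ$ splits into at most $2d$ boxes, each having one side inside an elementary interval. The interior of such a box contains no data, and $q^*$ is constant on it, so $\int|q^*|\le\eps$ there. Hence $\|q^*-q'\|_1\le2dK\eps$. Averaging is a contraction in $L_1$ and fixes $q'$, so also $\|\bar q^*-q'\|_1\le2dK\eps$.

By Lemma \ref{lem:grid}(b), $q'$ is a candidate in line 2 with at most $(d+1)K$ cells. Optimality and \eqref{eq:thresh} give $\eps|\B|+\|\tilde p-q_0\|_1\le CL^dK\eps$. Therefore
\begin{equation}\label{eq:fit}
|\B|\le CL^dK,\qquad\|q_0-\bar q^*\|_1\le CL^dK\eps .
\end{equation}

\emph{Line 3.} The measures $\bar q^*$ and $q^*$ agree on boxes with endpoints at breakpoints. So $D(\bar q^*)\le\eps$ by Lemma \ref{lem:grid}(a), and $\bar q^*-q_0$ is feasible. By \eqref{eq:fit}, $\|\nu\|_1\le CL^dK\eps$.

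\emph{Line 4.} By Lemma \ref{lem:round}, $\int\hat q=1$ and $D(\hat q)\le\eps+\delta\eps$. There are at most $2+CL^{2d}\|\nu\|_1/(\delta\eps)\le C\delta^{-1}L^{3d}K$ spikes, and each adds at most $2d$ cells. Finally,
\[
\|\hat q-q^*\|_1\le\|\nu\|_1+\|q_0-\bar q^*\|_1+\|\bar q^*-q^*\|_1\le CL^dK\eps .
\]
The running time was bounded in Section \ref{sec:comp}. \qed

\subsection{Proof of Theorem \ref{thm:hard}}
A nonnegative function cannot imitate a long thin trench by a short deep hole, so cell boundaries must run along the trench. Horizontal and vertical boundaries cannot cross without creating corners. A function with few cells must thus choose a direction in each region, and these choices will encode a coloring.

\medskip\noindent\emph{Step 1: a set system with a gap.}
For $\chi\in\{\pm1\}^k$ write $\chi(U)=\sum_{t\in U}\chi_t$. Given $U_1,\dots,U_m\subset[k]$, it is NP-hard to decide whether some $\chi$ has $\chi(U_j)=0$ for all $j$ \cite{CNN}. Doubling the ground set with unused elements lets us add the ground set itself to the system without changing the answer. With further padding we may assume that $U_1=[k]$, that $m\le k$, and that $k$ is large.

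Let $T$ be the power of two in $(k^6,2k^6]$. Put $n=kT$, and view $[n]$ as $T$ consecutive copies of $[k]$, called blocks. Take any $j\le m$ and any $h\in\{\pm1\}^T$ such that $h$ or $-h$ is a row of the Hadamard matrix of order $T$. Let $S_{j,h}\subset[n]$ consist of $U_j$ in each block $\tau$ with $h_\tau=1$, and of its complement in the other blocks. Let $\cS$ be this family of $2mT$ sets.

In a positive instance, repeating the solution in every block gives $\chi\in\{\pm1\}^n$ with
\begin{equation}\label{eq:yes}
|\chi(S\cap I)|\le k\qquad\text{for all }S\in\cS\cup\{[n]\}\text{ and all intervals }I .
\end{equation}
Indeed, whole blocks contribute $0$, and each of the two end blocks contributes at most $k/2$.

In a negative instance, every $\chi\in\{\pm1\}^n$ satisfies
\begin{equation}\label{eq:no}
\min_{S\in\cS}\big(2\chi(S)-\chi([n])\big)\le-k^{5/2}.
\end{equation}
To see this, let $e_{j\tau}$ be the sum of $\chi$ over $U_j$ minus its sum over the complement, both in block $\tau$. Then $2\chi(S_{j,h})-\chi([n])=\sum_\tau h_\tau e_{j\tau}$. In each block some integer $e_{j\tau}$ is nonzero, since otherwise that block would solve the instance (recall $U_1=[k]$). So $\sum_\tau e_{j\tau}^2\ge T/m\ge k^5$ for some $j$, and Parseval's identity gives \eqref{eq:no}.

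\medskip\noindent\emph{Step 2: the data.}
Write points as $(x,y,z)$ with $z\in[0,1)^{d-2}$. Divide the range of $z$ into $V=n^{2(d-2)}$ cubes $Z$ of side $n^{-2}$. For $d=2$ the variable $z$ is absent and $V=1$. Put
\[
M=1+|\cS|nV,\qquad c=nM,\qquad G=k,\qquad N=n^A,\qquad\eps=N^{-1/2},
\]
where $A$ is a large even constant depending only on $d$. Below, the exponents in $n^{O(1)}$ do not depend on $A$, and all divisions are into equal parts.

Divide the $y$-axis into $n$ \emph{bands} $t\in[n]$, and band $t$ into $n$ \emph{rows} $(t,b)$, $b\in[n]$. Divide the $x$-axis into $n$ \emph{zones}, each zone into $n$ \emph{panels}, and each panel into $M$ \emph{columns}. One column of each panel is its \emph{control column}. The others are \emph{test columns}, labelled by the triples $(S,b,Z)$ with $S\in\cS$. The column $(S,b,Z)$ \emph{selects} the rows $(t,b)$ with $t\in S$.

Rows and columns are divided further into open intervals called \emph{lanes}. There are four families, and rows are divided in two ways. Each lane has a tolerance $\rho$ and a depth $a$, which is a function of the other $d-1$ coordinates.
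\begin{center}\small
\begin{tabular}{llll}
\toprule
family & number & tolerance $\rho$ & depth $a$\\
\midrule
bars & $c^2$ per row & $1/n$ & $1/2$\\
blockers & $c$ per row & $1/(n^3c^2V)$ & see below\\
controls & $c^2$ per control column & $k/n$ & $1/2$\\
tests & $c$ per test column & $k/(n^2V)$ & see below\\
\bottomrule
\end{tabular}
\end{center}
A test lane in column $(S,b,Z)$ has depth $1/2$ where $z\in Z$ and $y$ is in a selected row. A blocker has depth $1$ where $x$ is in a test column $(S,b,Z)$ that does not select the blocker's row, and $z\in Z$. Elsewhere these depths are $0$.

A lane $J$ with midpoint $s$ carries the \emph{groove} $a\cdot(\one_{[s,s+w)}-\one_{[s-w,s)})$, where $w=\eps/(4\rho)$ and the indicators are in the coordinate of $J$. Write $J^-=[s-w,s)$. The largest $w$ is $\bar w=\eps n^{O(1)}$, so for large $A$ it is less than a quarter of the length of every lane. Since $c$ is even, the midpoint of a blocker is an endpoint of a bar. Hence the grooves on each axis are disjoint.

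Let $\mu$ be $1$ plus the sum of all grooves. Depths on the two axes add up to at most $1$ at each point, so $\mu$ is a density. A groove integrates to zero over a box unless a face of the box passes through it lengthwise, which happens for at most two grooves on each axis. In particular $\bx{\mu-1}\le4\bar w$.

The function $\mu$ is constant on the cells $R$ of a product grid with $n^{O(1)}$ cells. Place in each $R$ a scaled Hammersley set of $\lfloor N\mu(R)\rfloor$ or $\lceil N\mu(R)\rceil$ points, with $N$ points in all. These sets have counting error $O(\log^{d-1}N)$ on boxes \cite{Mat}. For large $A$ this gives
\[
\bx{P_N-\mu}\le n^{O(1)}N^{-1}\log^{d-1}N\le\eps/2 .
\]
Finally put $K=C_0n^3c^2$, with the constant $C_0$ fixed in Step 3. The construction takes polynomial time.

\medskip\noindent\emph{Step 3: positive instances.}
Take $\chi$ as in \eqref{eq:yes}. Call the region over zone $i$ and band $t$ \emph{open} if $(-1)^i\chi_t=1$, and \emph{closed} otherwise. Obtain $q$ from $\mu$ as follows. In open regions, double the depths of controls and tests and set the depth of bars to $0$. In closed regions, double the depth of bars and set the depths of controls and tests to $0$. Blockers are unchanged. Grooves of nonzero depth no longer cross, so $q$ is a density.

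For every lane, the change of depth has integral at most $\rho/2$ in absolute value over any box. For bars this holds because the change alternates in sign from zone to zone. For controls and tests it follows from \eqref{eq:yes}. So $\bx{q-\mu}\le4\cdot\eps/8$, and $D(q)\le\eps$.

It remains to count cells. Cut $\Omega$ into the $n^2$ regions. In a closed region, cut along the $nc^2$ bar grooves and the $nc$ blocker grooves. Then cut each half of a blocker groove into $nM=c$ columns, and isolate the cube $Z$ in each test column. In an open region, first cut into the $c$ columns. Each of the $n$ control columns needs $O(c^2)$ cells. In a test column, isolate its cube and cut into $n$ rows; each piece contains $c$ parallel grooves and needs $O(c)$ cells. Every region thus has $O(nc^2)$ cells, and (a) holds for a suitable $C_0$.

\medskip\noindent\emph{Step 4: lanes must be cut.}
From now on let $q\ge0$ be constant on the cells of a partition into at most $GK$ boxes, with $D(q)\le G\eps$. After a change on a null set, its cells are half-open. We have $\bx{q-\mu}\le2G\eps$ and $\bx{q-1}\le\beta:=2G\eps+4\bar w$.

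Let $\xi$ be a point in the $d-1$ coordinates other than that of a lane $J$. Say that $J$ is \emph{cut at} $\xi$ if the segment $J\times\{\xi\}$ is not contained in one cell. We claim that for every lane and every box $Y$ in those coordinates,
\begin{equation}\label{eq:cut}
\big|\{\xi\in Y:J\text{ is cut at }\xi\}\big|\ge\int_Ya-9G\rho .
\end{equation}
The part of $Y$ where $J$ is not cut, of measure $\upsilon$ say, is a disjoint union of at most $GK$ boxes $Y'$ with $q$ constant on $J\times Y'$. Since $q\ge0$,
\[
q(J^-\times Y)\ge\frac w{|J|}\sum_{Y'}q(J\times Y')\ge w\Big(\upsilon-\frac{GK\beta}{|J|}\Big).
\]
This is the only use of nonnegativity. At most two grooves of the other axis contribute to $\mu(J^-\times Y)$, so
\[
q(J^-\times Y)\le w\Big(\int_Y(1-a)+2\bar w\Big)+2G\eps .
\]
Now $2G\eps/w=8G\rho$, and $2\bar w+GK\beta/|J|=\eps n^{O(1)}\le\rho$ for large $A$. This proves \eqref{eq:cut}.

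For fixed $z$ the cells induce a partition of the square, with at most $4GK$ corners. We use the following fact about it.
\begin{quote}
$(*)$ Let the open rectangle $X\times Y$ contain no corner. If some segment $\{x\}\times Y$ with $x\in X$ is not contained in one cell, then every segment $X\times\{y\}$ with $y\in Y$ is contained in one cell.
\end{quote}
Indeed, some cell meeting the rectangle has a $y$-endpoint in $Y$. It has no corner in the rectangle, so it spans $X$. No other cell meeting the rectangle can then span $Y$, so each of them has a $y$-endpoint in $Y$ and spans $X$ as well.

\medskip\noindent\emph{Step 5: reading off a coloring.}
Choose a panel $\pi$, an index $b\in[n]$ and a cube $Z$, uniformly and independently. In $\pi$ choose a uniform control lane $J_0$, and for each $S\in\cS$ a uniform lane $J_S$ of the column $(S,b,Z)$. For a lane $J$ on the $x$-axis, let $e(J)$ count the $x$-endpoints of cells that lie in $J$. Then $\sum_Je(J)\le2GK$.

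\emph{Bars.} Call a bar $I$ \emph{solid at} $z$ if the open rectangle $\pi\times I$ contains no corner of the slice at $z$, and $I$ is cut at $(x,z)$ for some $x$ interior to $\pi$. By $(*)$, no lane of $\pi$ is then cut at $(y,z)$ for $y\in I$. Let $h_t$ be the fraction of pairs $(I,z)$, with $I$ in row $(t,b)$ and $z\in Z$, for which $I$ is solid at $z$.

There are $n^2$ panels and $n^2c^2$ bars. So in each slice at most a fraction $4GK/(n^4c^2)=O(G/n)$ of the rectangles $\pi\times I$ contain a corner. With \eqref{eq:cut} this gives
\begin{equation}\label{eq:h}
\E\sum_th_t\ge n/2-O(G).
\end{equation}

\emph{Controls.} Let $v_t$ be the fraction of $\mathrm{row}(t,b)\times Z$ at which $J_0$ is cut. Then $v_t\le1-h_t$, and \eqref{eq:cut} gives $\E\sum_tv_t\ge n/2-9Gk$. Hence $\Delta=\sum_t(1-h_t-v_t)$ has nonnegative terms, and $\E\Delta=O(Gk)$.

Let $F$ count the $t$ with $0<v_t<1$. The set where $J_0$ is cut is the union of the projections of the cells with an $x$-endpoint in $J_0$. So $0<v_t<1$ requires one of these cells to have a $y$-endpoint inside row $(t,b)$, or an endpoint in some $z$-coordinate inside the corresponding side of $Z$. For a given cell, the expected number of such $t$ over $b$ and $Z$ is at most $2/n+n\cdot2d/n^2$. Also $\E e(J_0)\le2GK/(n^2c^2)=O(Gn)$, and $J_0$ is independent of $(b,Z)$. Therefore $\E F=O(G)$.

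\emph{Tests.} Measure sets of points $(y,z)$ in units of $1/(n^2V)$, the volume of a row times a cube. By \eqref{eq:cut}, $J_S$ is cut on at least $|S|/2-9Gk$ units with $z\in Z$. The selected rows contribute at most $\sum_{t\in S}(1-h_t)$.

Now let $I$ be a blocker in an unselected row, and let $z\in Z$. By $(*)$, $J_S$ can be cut at $(y,z)$ with $y\in I$ only in two cases.
\begin{itemize}
\item The blocker $I$ is not cut at $(x,z)$ for any $x\in J_S$. Apply \eqref{eq:cut} to $I$ and the box $J_S\times Z$, where the depth is $1$. Since $|J_S|=1/(nc^2)$, this case occurs for at most a fraction $9G/n^2$ of $z\in Z$. There are $n^2$ rows, so it contributes at most $9G$ units.
\item The rectangle $J_S\times I$ contains a corner of the slice at $z$. For each $z$ this holds for at most $2e(J_S)$ blockers, so it contributes at most $2e(J_S)/c$ units.
\end{itemize}
Put $\zeta=2\sum_Se(J_S)/c$. Each test lane is chosen with probability at most $1/(n^3c)$, so $\E\zeta\le4GK/(n^3c^2)=O(G)$. For all $S\in\cS$ we have shown
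\[
\sum_{t\in S}v_t\ge\sum_{t\in S}(1-h_t)-\Delta\ge\frac{|S|}2-18Gk-\zeta-\Delta .
\]

\emph{The coloring.} Put $\chi_t=1$ if $v_t=1$, and $\chi_t=-1$ otherwise. Then
\[
\chi(S)\ge-2(18Gk+\zeta+\Delta+F)\quad\text{for all }S\in\cS,\qquad\chi([n])\le n-2\sum_th_t .
\]
Taking expectations and using \eqref{eq:h},
\[
\E\min_{S\in\cS}\big(2\chi(S)-\chi([n])\big)\ge-CGk=-Ck^2 .
\]
For large $k$ this is incompatible with \eqref{eq:no}. So in a negative instance no such $q$ exists. Since $n\le k^8$, we have $G\ge N^{1/(8A)}$, and (b) holds with $\kappa=1/(8A)$. \qed

\subsection{Proof of Theorem \ref{thm:iid}}
\emph{Discrepancy.} Clearly $\hat p\ge0$ and $\int\hat p=1$. Summing \eqref{eq:content} over the cells gives $\bx{q_0-N^{-1}\sum_iw_i\delta_{x_i}}\le\eps/2$. A box splits only elementary cells lying in at most $2d$ elementary slabs, and each slab contains at most one data point. So spreading the masses $(1-w_i)/N$ changes the mass of a box by at most $2d/N\le\eps/4$. Rounding adds at most $\eps/4$. Hence $D(\hat p)\le\eps$.

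Since $|\B|\le\Phi\sqrt N$ and $\|\nu\|_1\le\Phi$, Lemma \ref{lem:round} also gives
\begin{equation}\label{eq:size}
|\hat p|\le CL^{2d}\Phi\sqrt N .
\end{equation}

\emph{The value of $\Phi$.} Almost surely no two points share a coordinate. Mark each $x_i$ independently with probability $g(x_i)/p(x_i)$. The number of unmarked points is binomial with mean $N\sigma$, so it is at most $2N\sigma+CL$ with probability at least $1-N^{-4}$. Given which points are marked and which cells of $g$ contain them, the marked points in each cell are i.i.d.\ uniform.

Let a cell $Q$ of $g$ contain $n\ge64\Lambda/\eps$ marked points. Apply Lemma \ref{lem:thin} with $\gamma=16\Lambda/(\eps n)\le1/4$, so that $\Lambda/\gamma=\eps n/16$. There are at most $N$ such cells, so all applications succeed with probability at least $1-N^{-3}$. A data point in $Q\setminus Q^\circ$ has its $j$th coordinate equal to $b_j^-$ for some $j$, so there are at most $d$ such points. The total weight $m$ in $Q^\circ$ therefore satisfies
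\[
m\ge n-\frac{16\Lambda}\eps-\frac{\eps n}{16}-d\ge\frac n2 .
\]
For $B\subset Q^\circ$, Lemma \ref{lem:thin} applied to $B$ and to $Q^\circ$ shows that the weight of $B$ differs from $m|B|/|Q^\circ|$ by at most $\eps n/8\le\eps m/2$. So these weights satisfy \eqref{eq:content} in $Q^\circ$, and
\[
u(Q^\circ)\ge n-64\Lambda/\eps-\eps n .
\]
For cells with $n<64\Lambda/\eps$ the right side is negative, so the bound holds trivially, with $u(\emptyset)=0$. Comparing with the grid partition of Lemma \ref{lem:grid}(b), we obtain
\begin{equation}\label{eq:phi}
\Phi\le\frac{(d+1)\ell}{\sqrt N}+2\sigma+\frac{CL}N+\frac{64\Lambda\ell}{\eps N}+\eps\le2\sigma+\frac{CL^{2d+1}\ell}{\sqrt N}.
\end{equation}
With \eqref{eq:size} this bounds $|\hat p|$.

\emph{Total variation.} We use the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL}. With probability at least $1-N^{-4}$, every box $R$ satisfies $P_N(R)\le p(R)+C\sqrt{P_N(R)L/N}$.

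The set $W=\{q_0>g\}$ is a disjoint union of boxes, at most $\ell$ in each cell of $\B$. By \eqref{eq:content}, $q_0(W)\le P_N(W)+\eps\ell/2$. By the Cauchy--Schwarz inequality,
\[
P_N(W)-p(W)\le C\sqrt{\frac{|\B|\ell L}N}\le C\Big(\Phi+\frac{\ell L}{\sqrt N}\Big).
\]
Also $p(W)-g(W)\le\sigma$. Hence $\int(q_0-g)_+\le\sigma+C(\Phi+\ell L/\sqrt N)$. Both $\hat p$ and $p$ are densities and $p\ge g$, so
\[
\|\hat p-p\|_1=2\int(\hat p-p)_+\le2\int(q_0-g)_++2\Phi .
\]
Now apply \eqref{eq:phi}. The failure probabilities add up to less than $N^{-2}$. \qed

\subsection{Proof of Corollary \ref{cor}}
Let $g_m$ equal the infimum of $p$ on each of the $m^d$ cubes of side $1/m$, and put $\sigma_m=1-\int g_m$.

(a) We have $g_m\to p$ at every continuity point, so $\sigma_m\to0$ by dominated convergence. For fixed $m$, Theorem \ref{thm:iid} and the Borel--Cantelli lemma give $\limsup_N\|\hat p-p\|_1\le C\sigma_m$ almost surely. Let $m\to\infty$.

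(b) Here $\sigma_m\le C_pm^{-\alpha}$. Take $m=\lceil N^{1/(2(d+\alpha))}\rceil$.

(c) Choose a cube $U$ on which $|\partial_jp|\ge\gamma>0$ for all $j$. If $q$ has $K$ cells, one of them meets $U$ in a box $R$ with $|R|\ge|U|/K$. Halve $R$ across its longest side, which has length at least $|R|^{1/d}$. The halves have equal mass under $q$, while their masses under $p$ differ by at least $\gamma|R|^{1+1/d}/4$. Therefore
\[
\frac\gamma8\Big(\frac{|U|}K\Big)^{1+1/d}\le\bx{q-p}\le\frac\theta{\sqrt N}+\bx{P_N-p}.
\]
Boxes form a Vapnik--Chervonenkis class, so $\E\bx{P_N-p}\le C/\sqrt N$. The claim follows from Markov's inequality. \qed

\end{document}
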